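# The Minimax Cost of a Fixed Graph Vanishes with the Horizon in Heterogeneous Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous federated bandits, $N$ agents on a graph of diameter $D$ play $K$ arms for $T$ rounds, and an arm is judged by its mean reward over all agents. For $2\le N,K\le T$, with unlimited messages and shared randomness, the minimax regret is known to be $\Theta(D+\sqrt{KT/N})$. We ask how much of the term $D$ must actually be paid. The *price* of a graph is its exact minimax regret minus that of the complete graph. The known bounds give price $\Theta(D)$ when $T\le cND^2/K$. We prove that the price is only $O(K^{3/2}D\log^3(NT)/\sqrt{NT})$ when $T\ge CND^2/K$ and $K\le T^{1/7}$. For a fixed connected graph and a fixed number of arms, it therefore tends to zero. For two arms, we show that the minimax regret is $1+o(1)$ times the *larger* of two costs as $T\to\infty$, uniformly over connected graphs. One is the single-agent minimax regret for $NT$ pulls, divided by $N$. The other is an explicit function of the distances in the graph and lies between $D/8$ and $D/2$. An example shows that no formula of this form holds when $K$ is a large constant.

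## 1 Introduction

Agents in a heterogeneous federated bandit see different reward distributions, but they are all charged for missing the arm that is best on average. Each of them depends on observations made elsewhere in the network. Performance is the expected regret of the worst-off agent.

Two obstacles make this regret positive. Rewards are noisy, and observations need time to cross the graph. The two obstacles matter on different instances. Noise is most harmful when the gaps are small, while delay is most harmful when they are large. It is therefore unclear whether an optimal protocol has to pay for both.

The model goes back to Shi & Shen (2021) and Zhu et al. (2021), and Zhang et al. (2025) give near-optimal gap-dependent bounds on graphs. Anonymous (2027) proves that the minimax regret is $\Theta(D+\sqrt{KT/N})$ on every connected graph when $2\le N,K\le T$, and remarks that the two lower bounds may use different instances. A rate with unspecified constants cannot tell a sum from a maximum. Queue-based reductions do preserve the leading constant (Joulani et al., 2013; Howson et al., 2025), but their guarantees add up to order $KD$ per agent at every horizon. We study the exact minimax regret in the same parameter range and show that the additive term can be made to vanish.

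**The price of the graph collapses.** We compare each graph with the complete graph on the same agents. Below a small multiple of the horizon $ND^2/K$, their minimax regrets differ by $\Theta(D)$. Above a large multiple of this horizon, and for $K\le T^{1/7}$, we show that they differ by $O(K^{3/2}D\log^3(NT)/\sqrt{NT})$. For a fixed graph and fixed $K$, both regrets grow like $\sqrt T$ while their difference tends to zero. The main tool is a lower bound on the exact single-agent minimax regret. For a large number $n$ of pulls and $k\le\sqrt n$ arms, one more arm raises this regret by $\Omega(\sqrt{n/k})$.

**The exact cost of waiting for two arms.** Let $q_v(t)$ be the fraction of agents at distance at least $t$ from agent $v$. For $K=2$, the cost of waiting is
$$W(G)=\tfrac12\max_{v,t}\,t\,q_v(t).$$
As $T\to\infty$, the minimax regret is asymptotic to the larger of $W(G)$ and the pooled single-agent regret. In particular, the lower bound $D/8$ of Anonymous (2027) has the optimal constant on long paths with two arms, and it is too small by a factor of four on some other graphs.

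**Limits of the maximum formula.** With many arms, some arms can cause waiting while others cause statistical error. For every fixed $K\ge2^{19}$, we construct graphs on which this rules out any such formula with a waiting cost that is independent of $T$.

Appendix G compares these results with more of the literature.

## 2 Problem Setup

We use the model of Anonymous (2027) and assume $2\le N,K\le T$ throughout. In round $t$, agent $v\in[N]$ pulls an arm $A_v(t)\in[K]$ and sees a reward $Y_v(t)\in[0,1]$. Rewards are independent. Those of arm $i$ at agent $v$ have an unknown fixed distribution with mean $\mu_{iv}$. The global means, gaps, and regrets are
$$\mu_i=\frac1N\sum_v\mu_{iv},\qquad \Delta_i=\max_j\mu_j-\mu_i,\qquad R_v=\sum_{t=1}^T\Delta_{A_v(t)}.$$

The agents are the vertices of a connected graph $G$ with distance $d$ and diameter $D$. Messages have unlimited size and travel one edge per round. A reward seen by $u$ in round $t$ can first affect the action of $v$ in round $t+\max\{1,d(u,v)\}$. The agents know $N,K,T,D$ and may use shared randomness. The minimax regret is
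$$\mathfrak R(G,K,T)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_v\mathbb ER_v .$$

Let $\mathfrak R_0=\mathfrak R_0(N,K,T)$ be this quantity for the complete graph. The **price** of $G$ is
$$\mathfrak P(G,K,T)=\mathfrak R(G,K,T)-\mathfrak R_0(N,K,T).$$
It is nonnegative, because the complete graph can run any protocol for $G$.

Let $R^*(k,n)$ be the minimax regret of one learner with $k$ Bernoulli arms and $n$ pulls. For an absolute constant $c_0>0$ and all $2\le k\le n$,
$$c_0\sqrt{kn}\le R^*(k,n)\le3\sqrt{kn}\tag{1}$$
(Bubeck & Cesa-Bianchi, 2012, Theorem 3.4 and Chapter 5). One learner can simulate $N$ identical agents, so
$$\mathfrak R_0\ge R^*(K,NT)/N.\tag{2}$$
We write $S=\sqrt{KT/N}$ and $\Lambda=\log(eNT)$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Randomized Localization and Replay

Randomized Localization and Replay (RLR) first removes clearly suboptimal arms for a random number of rounds. It then imitates an optimal protocol that suffers no delay. All agents forward everything they observe, so the data of round $t$ are known everywhere in round $t+D$.

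### 3.1 Localization

LOCALIZE$(A,L)$ runs for $L\ge2D$ rounds on a set $A$ of arms. It is successive elimination (Even-Dar et al., 2006) with the estimator of Anonymous (2027), arranged so that its cost splits over the arms.

Each arm of $A$ owns a *slot* and initially occupies it. An arm is *active* while it occupies its own slot. In each round, every agent independently draws a uniform slot and pulls its occupant. Before each round $t$ with $D<t\le L+1$, all agents compute, for every active arm $i$,
$$\widehat\mu_i=\frac{|A|}{N(t-D)}\sum_v\sum_{s\le t-D}\mathbf 1\{v\text{ drew slot }i\text{ in round }s\}\,Y_v(s),\qquad r_t=\sqrt{\frac{18K\Lambda}{N(t-D)}}.$$
The *leader* is the active arm with the largest estimate, with ties broken by label. If $r_t\le1$, every active arm whose estimate is more than $2r_t$ below the leader's hands all its slots to the leader. The output is the set of active arms after the last test. With high probability, their gaps are at most
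$$\beta_L=24\sqrt{K\Lambda/(NL)}.$$

### 3.2 Replay

A *central procedure* on $A$ makes virtual pulls one at a time and sees each reward at once. Each pull is made at some agent, in an order fixed in advance by shared randomness. The procedure has *lag* $w$ if, whenever an agent makes its $s$-th pull, no agent has made more than $s+w$ pulls.

To replay it on $G$, set $b=D+w$. Every agent first cycles through the arms of $A$ exactly $b$ times. In round $|A|b+s$, it pulls the arm of its own $s$-th virtual pull. The $j$-th virtual pull of an arm at an agent receives the reward of that agent's $j$-th real pull of that arm. Real samples thus stay $b$ steps ahead of virtual ones. This adapts the reward queues of Joulani et al. (2013), with one queue for each pair of an arm and an agent.

We replay two procedures. The first is a minimax protocol for the complete graph, which has lag $0$. The second is a minimax single-agent policy for $NT$ pulls, each made at an independent uniform agent. With high probability it has lag $w_0=\lceil C_w\sqrt{T\Lambda}\rceil$, where $C_w$ is a large absolute constant. POOL$(A)$ runs LOCALIZE$(A,K(D+w_0))$ and then replays the second procedure on the output.

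---
**Algorithm 1** Randomized Localization and Replay (RLR)

**Require:** $N,K,T,D$ with $KD\le T/\Lambda^2$, and shared randomness.

1. Let $j_*$ be the largest integer with $2^{j_*}KD\le T/\Lambda^2$.
2. Draw a common $J\in\{0,\dots,j_*\}$ with $\mathbb P(J\ge j)=2^{-j}$, and set $L=2^JKD$.
3. Set $A\leftarrow$ LOCALIZE$([K],L)$.
4. If $A=[K]$, replay a minimax protocol for the complete graph. Otherwise run POOL$(A)$.

---

## 4 The Price of the Graph

### 4.1 Main theorem

**Theorem 4.1** (Collapse of the price). *There are absolute constants $c,C>0$ such that the following holds for every connected $G$ and $2\le N,K\le T$.*

*(i) If $T\ge CND^2/K$ and $K\le T^{1/7}$, then*
$$0\le\mathfrak P(G,K,T)\le C\,\frac{K^{3/2}D\Lambda^3}{\sqrt{NT}}.\tag{3}$$

*(ii) If $T\le cND^2/K$, then $D/16\le\mathfrak P(G,K,T)\le CD$.*

Part (i) is the new statement. Part (ii) follows from known bounds and shows that the threshold on $T$ has the right order. For example, take a path and a fixed $K$. The price is of order $N$ at a small multiple of $T=N^3$, and it is $O(\log^3N/N)$ at a large multiple of the same horizon.

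### 4.2 Upper bound

Replay alone has regret at most $\mathfrak R_0+D\sum_i\Delta_i$. The excess is small unless some arm has a large gap. Such an arm can be removed, and a problem with fewer arms is strictly easier. The next theorem measures by how much.

**Theorem 4.2** (Every arm has a cost). *There are absolute constants $c_1\in(0,1]$ and $n_0$ such that, for $n\ge n_0$ and $1\le k\le\sqrt n$,*
$$R^*(k+1,n)\ge R^*(k,n)+c_1\sqrt{n/k}.$$

This does not follow from (1), whose two sides differ by much more than $\sqrt{n/k}$. To prove it, we run an optimal policy for $k+1$ arms on $k$ arms and a copy of a random arm. We report slightly lowered rewards for the copy. The policy must explore the copy, and each such pull costs less than the policy is charged. This gains $\Omega(\sqrt{n/k})$ on hard instances. A different policy, used with probability of order $1/k$, gains as much on all other instances (Appendix C).

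By Theorem 4.2 and (2), each removed arm earns every agent a credit of $g=c_1S/K$. Waiting to remove it costs about $D/K$, which is less than $g$ when $T\ge CND^2/K$.

The random length of localization handles intermediate gaps. Up to logarithmic factors, an arm with gap $\Delta$ costs $D\Delta$ in expectation. It is removed with probability at least of order $\min\{1,ND\Delta^2\}$. Its expected credit therefore covers its cost unless $\Delta$ is at most about $\sqrt{K/(NT)}$. Adding the costs of $K$ such arms gives (3) (Appendix D).

### 4.3 Lower bound

For every connected $G$ and $2\le N,K\le T$, Anonymous (2027, Theorem 4.1 and Lemma D.4) proves that $D/8\le\mathfrak R(G,K,T)\le C'(D+S)$, where $C'$ is absolute. Since $S\ge1$, this gives $\mathfrak R_0\le2C'S$. If $T\le cND^2/K$, then $S\le\sqrt c\,D$. A small enough $c$ gives $D/16\le\mathfrak P\le2C'D$, which proves part (ii).

## 5 The Leading Constant

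### 5.1 Two arms

Theorem 4.1 locates the transition up to a constant factor. For two arms we can locate it sharply. Define
$$q_v(t)=\frac{|\{u:d(u,v)\ge t\}|}{N},\qquad W(G)=\frac12\max_v\max_{1\le t\le D}t\,q_v(t).$$

**Theorem 5.1** (Maximum formula). *For every connected $G$, $K=2$, and $2\le N\le T$,*
$$\max\{W(G),\mathfrak R_0\}\le\mathfrak R(G,2,T)\le\max\Big\{W(G)+\frac{CD\Lambda}{\sqrt N},\ \mathfrak R_0+\frac{CD\Lambda^3}{\sqrt{NT}}\Big\}.\tag{4}$$
*Moreover, $D/8\le W(G)\le D/2$, and uniformly over these graphs,*
$$\mathfrak R(G,2,T)=\big(1+O(T^{-1/6}\log T)\big)\max\Big\{W(G),\ \frac{R^*(2,NT)}N\Big\}.\tag{5}$$

The price is thus at least $W(G)-\mathfrak R_0$. It is $O(\Lambda^3/N)$ as soon as $\mathfrak R_0\ge(1+C\Lambda/\sqrt N)W(G)$ for a large enough $C$, since then $D=O(S)$.

The lower bound is the two-instance argument of Anonymous (2027) with the best agent, radius, and gap. The main point is that a protocol matches it for all agents at once. Each agent keeps an upper bound on the gap of each arm. It divides its pulls so as to minimize the larger of its two possible regrets. The two bounds sum to about $2q_v(t)$, and the harmonic-mean inequality then gives $W(G)$ (Appendix E).

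**Table 1:** Limit of $W(G)/D$ as $D\to\infty$. In the last two rows, $D=o(N)$.

| Graph | $W(G)/D$ |
|---|---|
| Path or cycle | $1/8$ |
| Square grid | $1/(3\sqrt6)$ |
| Hypercube | $1/4$ |
| Two equal cliques joined by a path | $1/4$ |
| Clique with a pendant path | $1/2$ |

### 5.2 Many arms

**Proposition 5.2** (The two costs can combine). *Fix $K\ge2^{19}$. There are graphs $G_D$ of diameter $D$ and horizons $T_1,T_2\ge N$ such that, as $D\to\infty$,*
$$\mathfrak R(G_D,K,T_1)\le\big(\tfrac12+o(1)\big)D,$$
*and, for all large $D$,*
$$\mathfrak R_0(N,K,T_2)\le\tfrac12D,\qquad\mathfrak R(G_D,K,T_2)\ge\big(\tfrac12+2^{-20}\big)D.$$

Suppose some $\omega(G,K)$ satisfied $\mathfrak R=(1+o(1))\max\{\omega(G,K),\mathfrak R_0\}$ uniformly over graphs. The first horizon would force $\omega(G_D,K)\le(1/2+o(1))D$, which contradicts the bounds at the second. Hence (5) has no analogue for these $K$, whatever the definition of the waiting cost. The numerical constants are not optimized.

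## 6 Conclusion

The rate $\Theta(D+\sqrt{KT/N})$ has the right order, but an optimal protocol stops paying $D$ soon after the statistical term takes over. We proved this for $K\le T^{1/7}$ and found the exact cost of waiting for two arms.

Our protocols call exactly minimax policies as subroutines. We claim neither computational efficiency nor gap-dependent guarantees for them. We have no matching lower bound for the remainder in (3), so the price may decay faster. The range $K>T^{1/7}$ and the sharp transition for $K\ge3$ remain open.

## AI use statement

An AI model derived the results and wrote this paper. The proofs have not been independently checked.

## Reproducibility statement

The paper has no experiments. Section 3 specifies RLR, and Section 4.3 and Appendices A to F contain the proofs.

## A Guide to the Appendices

Appendix B analyzes the subroutines. Appendices C, D, E, and F prove Theorem 4.2, Theorem 4.1(i), Theorem 5.1, and Proposition 5.2, in that order. We use four conventions.

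**Ties.** We allow several best arms. This changes no minimax value. The regret of a fixed protocol is continuous in the total variation distance between reward distributions, and an arbitrarily small perturbation makes the best arm unique.

**Optimal policies.** We treat infima as attained. A $\xi$-optimal subroutine adds $O(\xi)$ to each bound, and $\xi$ can be sent to zero.

**Truncation.** Every subroutine uses fresh rewards and randomness, numbers its rounds from one, and is cut off at the horizon. Cutting it off can only lower its regret.

**Change of measure.** The KL divergence between two transcript distributions is the sum of the per-pull divergences, weighted by the expected pull counts under the first (Lattimore & Szepesvári, 2020, Lemma 15.1). We combine this with $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## B Localization and Replay

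**Lemma B.1** (Localization). *Let $A$ contain a best arm and let $L\ge2D$. Except with probability $T^{-4}$, a completed run of LOCALIZE$(A,L)$ outputs a set that contains a best arm and only arms with gap at most $\beta_L$. The expected regret of each agent during the run is at most*
$$\frac1{|A|}\sum_{i\in A}\big(D\Delta_i+2L\min\{\Delta_i,\beta_L\}\big)+T^{-3}.$$

*Proof.* Draw in advance a reward $Y_{vsi}$ for every agent, round, and arm. While $i$ is active, $\widehat\mu_i$ is a scaled sum of the independent variables $\mathbf 1\{v\text{ drew slot }i\text{ in round }s\}Y_{vsi}$. They lie in $[0,1]$, have mean $\mu_{iv}/|A|$, and have variance at most $1/|A|$. For $r_t\le1$, Bernstein's inequality shows that the scaled sum differs from $\mu_i$ by more than $r_t$ with probability at most
$$2\exp\big(-N(t-D)r_t^2/(3|A|)\big)\le2e^{-6\Lambda}.$$
There are at most $T^2$ pairs $(i,t)$. So all tests use accurate estimates, except with probability $T^{-4}$.

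Suppose the tests up to the one before round $t$ are accurate. Then slots pass only to strictly better arms, so best arms stay active. Each slot holds an active arm that is at least as good as its owner. Every active arm has gap at most $e_t$, where $e_t=1$ for $t\le D$ and $e_t=\min\{1,4r_t\}$ otherwise. Since $L+1-D\ge L/2$, we have $e_{L+1}\le\beta_L$, which proves the first claim.

The slot drawn in round $t$ is independent of these tests, and slot $i$ costs at most $\min\{\Delta_i,e_t\}$. Also,
$$\sum_{t=D+1}^Le_t\le8\sqrt{18K\Lambda L/N}\le2L\beta_L.$$
Hence $\sum_{t\le L}\min\{\Delta_i,e_t\}\le D\Delta_i+2L\min\{\Delta_i,\beta_L\}$. Inaccurate tests add at most $T\cdot T^{-4}$. □

**Lemma B.2** (Replay). *Consider a central procedure on $A$ with lag $w$, in which each agent makes at least $T-w$ pulls. Its replay is a valid protocol on $G$, and the virtual run has the same distribution as a direct run. The regret of each agent is at most its virtual regret plus $(D+w)\sum_{i\in A}\Delta_i$.*

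*Proof.* Write $a=|A|$ and $b=D+w$. We show by induction on $s$ that every agent can compute its $s$-th virtual pull in round $ab+s$.

Any earlier virtual pull is the $s'$-th pull of some agent $u$, with $s'\le s+w$. Say it is the $j$-th virtual pull of arm $i$ at $u$, so that $j\le s'$. If $j\le b$, its reward was observed by round $aj\le ab+j-b\le ab+s'-b$. If $j>b$, its reward was observed when $u$ repeated its $(j-b)$-th virtual pull of arm $i$. That pull is among the first $s'-b$ virtual pulls of $u$, so this also happened by round $ab+s'-b$.

Since $ab+s'-b\le ab+s-D$, all these rewards are known everywhere in round $ab+s$. Together with the shared randomness, they determine the required pull. No agent runs out of virtual pulls, because $ab\ge w$.

Give each pair $(i,u)$ an independent sequence of i.i.d. rewards. The virtual run reads these sequences in order, exactly as a direct run does. The real pulls of an agent are $b$ pulls of each arm followed by a prefix of its virtual pulls. □

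A protocol for the complete graph becomes a central procedure with lag $0$ if we order each round by agent and draw all private randomness from the shared source. Replaying a minimax one gives
$$\mathbb ER_v\le\mathfrak R_0+D\sum_i\Delta_i.\tag{6}$$

**Lemma B.3** (Pooling). *If $A$ contains a best arm, then POOL$(A)$ satisfies*
$$\mathbb ER_v\le\frac{R^*(|A|,NT)}N+\frac D{|A|}\sum_{i\in A}\Delta_i+\mathcal E,\qquad\mathcal E=CK\sqrt{\frac{\Lambda(D+\sqrt{T\Lambda})}N}.$$

*Proof.* Put $L_1=K(D+w_0)$, and condition on a successful localization with output $A'$. Let $V_1,\dots,V_{NT}$ be independent uniform agents. The $r$-th pull $I_r$ of the single-agent policy on $A'$ is made at $V_r$. Its reward is rounded to a bit with the same mean, using shared randomness.

Since $V_r$ is independent of $I_r$ and of the past, the policy faces Bernoulli arms with means $\mu_i$. The expected virtual regret of $v$ is therefore
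$$\mathbb E\sum_r\mathbf 1\{V_r=v\}\Delta_{I_r}=\frac1N\,\mathbb E\sum_r\Delta_{I_r}\le\frac{R^*(|A'|,NT)}N\le\frac{R^*(|A|,NT)}N.$$
The last step holds because a policy can simulate extra arms of mean zero.

For a large $C_w$, Bernstein's inequality and a union bound give the following with probability at least $1-T^{-3}$. For every $r$, every agent occurs among $V_1,\dots,V_r$ within $w_0/2$ of $r/N$ times. On this event the procedure has lag $w_0$, and Lemma B.2 applies. Otherwise the agents pull arbitrary arms.

Replay adds at most $L_1\beta_{L_1}$. Localization costs at most $\frac D{|A|}\sum_{i\in A}\Delta_i+2L_1\beta_{L_1}$, and all failures cost $O(T^{-2})$. Finally, $L_1\beta_{L_1}=24K\sqrt{\Lambda(D+w_0)/N}$. □

## C The Cost of One More Arm

We use the polynomial INF policy (Audibert & Bubeck, 2009). It is mirror descent with the potential $-2\sum_i\sqrt{p_i}$ and importance-weighted losses. With learning rate $\eta$ and sampling probabilities $p_{ti}$, its regret is at most
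$$2\sqrt k/\eta+\eta\sum_{t\le n}\sum_i\mathbb E\sqrt{p_{ti}}$$
(Bubeck & Cesa-Bianchi, 2012, Chapter 5). Let $n_i$ count the pulls of arm $i$, and take $\eta=a/\sqrt n$ with $a\ge1$. The Cauchy–Schwarz inequality bounds the regret by
$$\frac{2\sqrt{kn}}a+a\sum_i\sqrt{\mathbb En_i}\le3a\sqrt{kn}.\tag{7}$$

*Proof of Theorem 4.2.* Write $\delta=\sqrt{k/n}\le n^{-1/4}$, $\sigma=\sqrt{kn}=n\delta$, and $R'=R^*(k+1,n)$. By (1), $c_0\sigma\le R'\le5\sigma$. Fix an integer $m\ge2$, then $a\ge1$, and then $M\ge1$, all absolute, such that
$$\frac{12}{\sqrt m}\le\frac{c_0}4,\qquad\frac2a+\frac{a(1+\sqrt{3a})}{\sqrt M}\le\frac{c_0}4.$$
We take $n_0$ large in terms of these constants. Call a $k$-armed Bernoulli instance *hard* if its best mean $\mu^*$ lies in $[\frac1{4m},1-\frac1{4m}]$ and at least $k/M$ arms have gap at most $M\delta$.

**Step 1: a policy for instances that are not hard.** We construct a policy $\pi_1$ with regret at most $C_2\sigma$ on every instance, for an absolute $C_2\ge1$. Its regret is at most $c_0\sigma/2$ on every instance that is not hard.

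The policy first pulls each arm $\lceil256m^2\log n\rceil$ times. By Hoeffding's inequality, all empirical means are within $1/(16m)$ of the true means, except with probability $1/n$. Since $k=\sigma\delta$, these pulls and the failure event together cost at most $c_0\sigma/4$. Suppose the estimates are accurate, and let $\widehat\mu^*$ be the largest one. There are three cases.

*Case $\widehat\mu^*\le1/(2m)$.* All means are at most $1/m$. Run INF with parameter $1$ for $\lceil n/m\rceil$ steps. In each step, pull the chosen arm $m$ times and report the largest reward. The reported mean is $h(\mu)=1-(1-\mu)^m$, and $h'\ge m/e$ on $[0,1/m]$. Hence $m\Delta_i\le e\,(h(\mu^*)-h(\mu_i))$. By (7), the regret is at most $3e\sqrt{k\lceil n/m\rceil}\le12\sigma/\sqrt m\le c_0\sigma/4$.

*Case $\widehat\mu^*\ge1-1/(2m)$.* Keep the arms with empirical mean at least $1-3/(4m)$. They include a best arm, and their means are at least $1-1/m$. Proceed as in the first case, but report the smallest of the $m$ rewards. Now $h(\mu)=\mu^m$, and $h'\ge m/e$ on $[1-1/m,1]$. The same bound holds.

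*Remaining case.* Here $\mu^*\in[\frac1{4m},1-\frac1{4m}]$. Run INF with parameter $a$, whose regret is at most $3a\sigma$. If the instance is not hard, fewer than $k/M$ arms have gap at most $M\delta$. They contribute at most $\sigma/\sqrt M$ to the sum in (7). The other arms receive at most $3a\sigma/(M\delta)=3an/M$ pulls in expectation, so they contribute at most $\sigma\sqrt{3a/M}$. The regret is then at most $c_0\sigma/4$.

**Step 2: a policy for hard instances.** Let $\pi$ be minimax for $k+1$ arms, and put $\gamma=320m\delta<1$. The policy $\pi_2$ draws a uniform arm $I\in[k]$ and runs $\pi$. When $\pi$ requests arm $k+1$, it pulls arm $I$ and replaces the reported reward by zero with probability $\gamma$.

Given $I$, the policy $\pi$ faces a Bernoulli instance whose extra arm has gap $\Delta_I+\gamma\mu_I$. The real gap of each such pull is only $\Delta_I$. So the regret of $\pi_2$ given $I$ is at most
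$$R'-\gamma\mu_I\,\mathbb E[n_{k+1}\mid I].\tag{8}$$
In particular, it never exceeds $R'$.

Suppose the instance is hard, and condition on a value of $I$ with $\Delta_I\le M\delta$. Then $\mu_I\ge1/(8m)$, so $\gamma\mu_I\ge40\delta$. The gap of the extra arm lies in $[40\delta,(M+320m)\delta]$. Since $R'\le5n\delta$, we have $\mathbb En_{k+1}\le n/8$ and thus $\mathbb P(n_{k+1}\ge n/2)\le1/4$.

Now change the mean of the extra arm to $y=\mu^*+40\delta$. All other arms then have gap at least $40\delta$, and the same argument gives $\mathbb P'(n_{k+1}\ge n/2)\ge3/4$. Pinsker's inequality and $y(1-y)\ge1/(16m)$ yield
$$\tfrac12\le\mathrm{KL}(\mathbb P,\mathbb P')\le16m\,(M+320m+40)^2\delta^2\,\mathbb En_{k+1}.$$
The saving in (8) is therefore at least a constant times $1/\delta=\sigma/k$. The event $\Delta_I\le M\delta$ has probability at least $1/M$. So $\pi_2$ has regret at most $R'-c_2\sigma/k$ on hard instances, for an absolute $c_2\in(0,1]$.

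**Step 3: mixing.** Use $\pi_1$ with probability $\lambda=c_2/(2C_2k)$, and use $\pi_2$ otherwise. On a hard instance, the regret is at most
$$R'-c_2\sigma/k+\lambda C_2\sigma=R'-c_2\sigma/(2k).$$
On any other instance, it is at most $(1-\lambda)R'+\lambda c_0\sigma/2\le R'-\lambda c_0\sigma/2$. Both savings are constant multiples of $\sigma/k=\sqrt{n/k}$. □

## D Upper Bound on the Price

We prove slightly more than Theorem 4.1 needs. The extra term on the left below pays for an initial phase in Appendix E.

**Proposition D.1.** *There is an absolute $T_0$ with the following property. Suppose that*
$$T\ge T_0,\qquad K^3\Lambda^2(D+\sqrt T)\le T.\tag{9}$$
*On every instance with $D\max_i\Delta_i\le c_1S/12$, RLR satisfies, for every agent $v$,*
$$\mathbb ER_v+\frac{2D}K\sum_i\Delta_i\le\mathfrak R_0+C\frac{K^{3/2}D\Lambda^3}{\sqrt{NT}}.$$

*Proof.* Let $g=c_1S/K=c_1\sqrt{T/(KN)}$. Condition (9) gives $KD\le T/\Lambda^2$, so RLR is defined. It also gives $\mathcal E^2\le C\Lambda^{-1/2}T/(KN)$. Since $L\le T/\Lambda^2$, we have $L\beta_L\le24S/\sqrt\Lambda$. For a large $T_0$, therefore,
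$$\mathcal E\le g/4,\qquad2L\beta_L/K\le g/4,\qquad3D\Delta_i/K\le g/4.\tag{10}$$
Also $K\le\sqrt{NT}$, so Theorem 4.2 and (2) give
$$R^*(k,NT)/N\le\mathfrak R_0-(K-k)g\qquad(1\le k\le K).\tag{11}$$

Condition on $L$, and let $F=\{i:\Delta_i>\beta_L\}$. After a successful localization, $A$ contains a best arm and is disjoint from $F$. We claim that the remaining expected regret is then at most
$$\mathfrak R_0-\tfrac34g|F|+D\sum_{i\notin F}\Delta_i.\tag{12}$$
If $A=[K]$, then $F$ is empty and (12) is (6). Otherwise $K-|A|\ge\max\{1,|F|\}$, and (12) follows from Lemma B.3, (11), and $\mathcal E\le g/4$.

Add to (12) the localization cost of Lemma B.1 and the term $\frac{2D}K\sum_i\Delta_i$. By (10), an arm $i\in F$ contributes
$$-\tfrac34g+\frac{3D\Delta_i+2L\beta_L}K\le-\frac g4.$$
Since $L\ge KD$, an arm $i\notin F$ contributes $(D+3D/K+2L/K)\Delta_i\le5L\Delta_i/K$.

Arm $i$ lies in $F$ exactly when $L>\ell_i$, where $\ell_i=576K\Lambda/(N\Delta_i^2)\in(0,\infty]$. Averaging over $L$ gives
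$$\mathbb ER_v+\frac{2D}K\sum_i\Delta_i\le\mathfrak R_0+\sum_i\phi_i+2T^{-3},\qquad\phi_i=\frac{5\Delta_i}K\mathbb E\big[L\mathbf 1\{L\le\ell_i\}\big]-\frac g4\mathbb P(L>\ell_i).$$
We have $\mathbb EL\le(j_*+1)KD\le2\Lambda KD$. So the first term of $\phi_i$ is at most $10\Lambda D\Delta_i$.

Set $\Delta_*=C_3\Lambda^2\sqrt{K/(NT)}$ with $C_3=46080/c_1$. We show that $\phi_i\le0$ whenever $\Delta_i>\Delta_*$. If $\ell_i<KD$, the first term of $\phi_i$ is zero. Otherwise $KD\le\ell_i\le576T/(C_3^2\Lambda^3)\le T/(2\Lambda^2)$. The smallest $j$ with $2^jKD>\ell_i$ then satisfies $2^jKD\le2\ell_i$, and so $j\le j_*$. Hence
$$\frac g4\,\mathbb P(L>\ell_i)\ge\frac g4\cdot\frac{KD}{2\ell_i}=\frac{gDN\Delta_i^2}{4608\Lambda}\ge\frac{c_1C_3}{4608}\Lambda D\Delta_i=10\Lambda D\Delta_i.$$
Thus $\sum_i\phi_i\le10K\Lambda D\Delta_*$. Since $T^{-3}\le1/\sqrt{NT}$, the claim follows. □

*Proof of Theorem 4.1(i).* We have $T^{8/7}\ge KT\ge CND^2$, so a large $C$ forces $T$ to be large. Since $D\le N$, we also have $D^3\le KT\le T^{8/7}$, and hence $D\le\sqrt T$. Therefore $K^3\Lambda^2(D+\sqrt T)\le2T^{13/14}\log^2(eT^2)\le T$, which is (9). Finally, $D\le S/\sqrt C\le c_1S/12$. Proposition D.1 thus applies to every instance. □

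## E Two Arms

Write $W=W(G)$ and $\Delta=|\mu_1-\mu_2|$.

### E.1 Lower bound

Fix $v$ and $t\le D$ with $q_v(t)>0$. Agents at distance less than $t$ from $v$ receive reward zero from both arms. All other agents receive the deterministic rewards $(1,0)$ in one instance and $(0,1)$ in the other. Both instances have gap $q_v(t)$, and their best arms differ.

The first $t$ actions of $v$ have the same distribution in the two instances. Its two expected regrets therefore sum to at least $tq_v(t)$. This gives $\mathfrak R(G,2,T)\ge W$. Together with $\mathfrak P\ge0$ and (2), it proves the lower bounds in (4) and (5).

Clearly $W\le D/2$. As in Anonymous (2027), consider the balls of radius $\lceil D/2\rceil-1$ around two vertices at distance $D$. They are disjoint, so one of the two centers has $q_v(\lceil D/2\rceil)\ge1/2$. Hence $W\ge D/8$.

### E.2 The first $D$ rounds

In round 1, every agent $u$ pulls an independent uniform arm. It sets $Z_u=2Y_u(1)$ if it pulled arm 1, and $Z_u=-2Y_u(1)$ otherwise. Thus $\mathbb EZ_u=\mu_{1u}-\mu_{2u}$. In round $t\ge2$, agent $v$ knows $q_v(t)$ and
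$$X_v(t)=\frac1N\sum_{u:\,d(u,v)<t}Z_u.$$
Let $\varepsilon=7\sqrt{\Lambda/N}$. By Hoeffding's inequality, $|X_v(t)-\mathbb EX_v(t)|>\varepsilon$ has probability at most $2e^{-N\varepsilon^2/8}\le2e^{-6\Lambda}$. The *good event* is that no such deviation occurs for any $v$ and $2\le t\le D+1$. It has probability at least $1-T^{-4}$.

Fix $v$, and put $X_v(1)=0$ and $h_t=q_v(t)+\varepsilon$. Note that $h_1\ge1$. On the good event, $|\mu_1-\mu_2-X_v(t)|\le h_t$ for all $t\le D$. The nonincreasing quantities
$$U_1(t)=\min_{s\le t}\,(h_s-X_v(s))_+,\qquad U_2(t)=\min_{s\le t}\,(h_s+X_v(s))_+$$
then satisfy $\Delta_i\le U_i(t)$.

In round $t\le D$, agent $v$ pulls arm $i$ with probability $p_i(t)$. Let $P_i(t)=\sum_{s\le t}p_i(s)$. The agent chooses $p(t)$ to minimize $\max_iP_i(t)U_i(t)$. In round 1 this rule gives the uniform distribution, as required above.

**Lemma E.1.** *Let $B=W+D\varepsilon/2$. On every trajectory, $P_i(t)U_i(t)\le B$ for $i=1,2$ and all $t\le D$.*

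*Proof.* Use induction on $t$, with $P_i(0)=0$ and $B/0=\infty$. Since $U_i$ is nonincreasing, $P_i(t-1)\le B/U_i(t)$. If both $U_i(t)$ are positive, then $U_1(t)+U_2(t)\le2h_t$, and so
$$\frac B{U_1(t)}+\frac B{U_2(t)}\ge\frac{4B}{U_1(t)+U_2(t)}\ge\frac{2W+D\varepsilon}{q_v(t)+\varepsilon}\ge t.$$
If one of them is zero, the left side is infinite. We have $P_1(t-1)+P_2(t-1)=t-1$. Hence the two nonnegative numbers $B/U_i(t)-P_i(t-1)$ sum to at least one. Some distribution $p(t)$ therefore satisfies both constraints, and so does the minimizer. □

At most one arm has a positive gap. The expected regret of $v$ in the first $D$ rounds is thus $\mathbb E\sum_i\Delta_iP_i(D)\le B+T^{-3}$.

### E.3 The remaining rounds

In round $D+1$, all agents know $X=N^{-1}\sum_uZ_u$. If $|X|>\varepsilon$, they commit to the arm indicated by its sign, which is best on the good event. Otherwise they start a protocol $\pi'$, chosen below. If $\Delta>2\varepsilon$, they always commit on the good event. Hence
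$$\mathbb ER_v\le\begin{cases}W+D\varepsilon/2+2T^{-3},&\Delta>2\varepsilon,\\[2pt] D\Delta+\mathbb E^{\pi'}R_v+T^{-3},&\Delta\le2\varepsilon.\end{cases}\tag{13}$$

*Proof of (5).* Take $\pi'=$ POOL$([2])$. For $K=2$, we have $\mathcal E\le C\Lambda(D/\sqrt N+T^{-1/4}S)$. Lemma B.3 and (13) give
$$\mathfrak R(G,2,T)\le\max\{W,R^*(2,NT)/N\}+C\Lambda\big(D/\sqrt N+T^{-1/4}S\big).\tag{14}$$
By (1) and $W\ge D/8$, the maximum is at least $c(D+S)$. If $N\ge T^{1/3}$, then $D/\sqrt N\le T^{-1/6}D$. Otherwise $S\ge T^{1/3}$, and $D/\sqrt N\le\sqrt N\le T^{-1/6}S$. This proves (5). □

*Proof of the upper bound in (4).* If $T$ is below an absolute constant, then so is $N$, and the bound follows from $\mathfrak R\le T$. So let $T$ be large.

If $D>\sqrt T/\Lambda$, then $S\le\sqrt2D\Lambda/\sqrt N$. In this case (1) and (14) give $\mathfrak R(G,2,T)\le W+CD\Lambda/\sqrt N$.

If $D\le\sqrt T/\Lambda$, take $\pi'=$ RLR. Condition (9) holds. When $\Delta\le2\varepsilon$, we have $D\Delta\le14S/\sqrt\Lambda\le c_1S/12$. Proposition D.1 then gives $D\Delta+\mathbb E^{\pi'}R_v\le\mathfrak R_0+CD\Lambda^3/\sqrt{NT}$. The two cases of (13) now give the two terms of (4). □

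## F An Example with Many Arms

Let $G_D$ consist of two cliques of size $\lceil D^{3/2}\rceil$ and a path of $D-2$ edges that joins one vertex of each. It has diameter $D$ and $N=(2+o(1))D^{3/2}$ vertices. Set $T_1=N$ and $T_2=\lfloor ND^2/(64K)\rfloor$. All limits are taken as $D\to\infty$ with $K$ fixed.

**The first horizon.** Every agent pulls an independent uniform arm in round 1. In round $t\ge2$, agent $v$ pulls an arm $i$ that maximizes
$$\frac KN\sum_{u:\,d(u,v)<t}\mathbf 1\{A_u(1)=i\}Y_u(1).$$
By Hoeffding's inequality, all these sums are within $\varepsilon'=O(\sqrt{\Lambda/N})$ of their means, except with probability $1/N$. The chosen arm then has gap at most $q_v(t)+2\varepsilon'$. The sum $\sum_{t\ge1}q_v(t)$ is the mean distance from $v$, which is at most $(1/2+o(1))D$ for every $v$. Also $T_1\varepsilon'=O(\sqrt{N\Lambda})=o(D)$. This proves the first bound of Proposition 5.2.

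**The complete graph at the second horizon.** From now on $T=T_2$, so $S=(1-o(1))D/8$. Lemma B.3 with diameter one and (1) give $\mathfrak R_0\le3S+1+o(S)\le D/2$ for large $D$.

**The lower bound at the second horizon.** Let $v$ be a vertex of the first clique that is not on the path. The agents at distance $D$ from $v$ form a fraction $q=1/2-o(1)$ of all agents, with $q\le1/2$. Call them *far*. Set $k=\lfloor2^{-18}K\rfloor\ge2$ and $\alpha=\frac18\sqrt{k/(NT)}$.

Draw a uniform $k$-subset $H\subseteq[K]$ and a uniform arm $I\in H$. Under $\mathbb P_{H,I}$, arm $i$ gives the deterministic reward $\mathbf 1\{i\in H\}$ at far agents. At all other agents it is Bernoulli with mean $1/2+\alpha\mathbf 1\{i=I\}$. The gaps are
$$\Delta_i=q\,\mathbf 1\{i\notin H\}+(1-q)\,\alpha\,\mathbf 1\{i\ne I\}.$$

Let $\mathbb P_H$ be the same instance without the increase by $\alpha$. Through round $t$, the divergence $\mathrm{KL}(\mathbb P_H,\mathbb P_{H,I})$ is at most $8\alpha^2$ times the expected number of pulls of $I$ under $\mathbb P_H$. Its average over $I\in H$ is at most $8\alpha^2Nt/k$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14\sqrt{t/T}$.

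Under $\mathbb P_H$, the first $D$ actions of $v$ do not depend on $H$. Each of them thus misses $H$ with probability $1-k/K$ on average. Also, every action of $v$ under $\mathbb P_H$ equals $I$ with average probability at most $1/k\le1/2$. Transferring both facts to $\mathbb P_{H,I}$ and averaging over $(H,I)$ gives, for every protocol,
$$\mathbb ER_v\ge qD\Big(1-\frac kK-\frac14\sqrt{\frac DT}\Big)+\frac{(1-q)\alpha T}4\ge D\Big(\frac12-\frac{x^2}2+\frac x{512}-o(1)\Big),$$
where $x=\sqrt{k/K}$. We have $0.8\cdot2^{-9}\le x\le2^{-9}$. Hence $x/512-x^2/2\ge2^{-10}x\ge1.6\cdot2^{-20}$, which completes the proof of Proposition 5.2. □

## G Further Related Work

Joulani et al. (2013) show that a delay of at most $\tau$ adds at most $\tau\sum_i\Delta_i$ to the regret of any stochastic bandit policy. Howson et al. (2025) extend their queues to networks of identical agents, with an additive term in the group regret that is proportional to $\sum_i\Delta_i$. Lemma B.2 is a variant of these reductions. Our addition is to cancel the additive term against the drop in minimax regret that comes from removing an arm. Schlisselberg et al. (2025) sharpen the delay term in gap-dependent bounds. Such bounds concern each fixed instance, and Theorem 4.1 does not say that delay is harmless on a fixed instance.

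The study of the minimax constant for two arms goes back to Vogel (1960). We express our results through $R^*$ and do not evaluate it. Kolnogorov (2019) observes that processing data in many batches barely raises the minimax risk of a Gaussian one-armed bandit, although the first batch can be costly. This is a single-agent precedent for the two regimes in Theorem 5.1.

For identical agents, Barnea et al. (2025) prove individual regret bounds that do not involve the diameter. In the heterogeneous model the lower bound $D/8$ excludes such bounds, and the diameter disappears only from the price at long horizons. Other models behave differently. With adversarial rewards, Qiu et al. (2026) find a communication cost that grows like $\sqrt T$. With non-stationary heterogeneous rewards, Peng (2026) obtains a cost of order $D$ for each switch of the best arm.
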